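# How far graph kernels can be tamed with random features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features (GRFs) are sparse unbiased factorizations of kernels $f(\mathbf U)$, where $\mathbf U$ is a normalized adjacency matrix. The known mechanisms need the Taylor series of $f$ to converge on the unit disc. We show that the disc can be replaced by an explicit **lens** of about a third of its height. If $f$ is holomorphic near the lens, then every weighted graph with $N$ nodes has unbiased features with $O(mN)$ nonzeros and squared Frobenius error $O(N/m)$, computable in linear time. Conversely, if a continuous $f$ has such features and they tolerate anchor-point trimming, then $f$ is holomorphic on the lens scaled by $0.999$. For rational kernels $g(\sigma^2\tilde{\mathbf L})$ the threshold is exact: such features exist for every $\sigma$ if and only if $g$ has no pole in the sector $|\arg\lambda|<\pi/6$. In particular, the kernel $(\mathbf I+(\sigma^2\tilde{\mathbf L})^n)^{-1}$ has them at all scales exactly when $n\le 6$, while power series reach only $n=2$.

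## 1 Introduction

Consider a weighted undirected graph with $N$ nodes, normalized adjacency matrix $\mathbf U$ and normalized Laplacian $\tilde{\mathbf L}=\mathbf I-\mathbf U$. Most kernels on its nodes have the form $\mathbf K=f(\mathbf U)$ (Smola & Kondor, 2003), and are dense even when the graph is sparse. Choromanski (2023) introduced *graph random features*, which are sparse random matrices $\mathbf C,\mathbf D$ satisfying
$$\mathbf K=\mathbb E[\mathbf C\mathbf D^\top].\tag{1}$$
His construction covers the kernels $(\mathbf I+\sigma^2\tilde{\mathbf L})^{-d}$. Reid et al. (2024a) extended it to convergent power series in $\mathbf U$.

Simple kernels fall outside this class. Penalizing the $n$-th power of the Laplacian (Zhou & Belkin, 2011) leads to the *iterated Laplacian kernel*
$$\mathbf K_{n,\sigma}=(\mathbf I+(\sigma^2\tilde{\mathbf L})^n)^{-1}.\tag{2}$$
Here $f$ has a pole at $1-\sigma^{-2}e^{i\pi/n}$. For $n\ge3$ and $\sigma>1$ the pole lies inside the unit disc, so the series diverges on every graph. Gaussian probes give unbiased features for any kernel, but with $m$ entries per node their squared error is of order $N^2/m$. It is natural to ask which kernels admit error $O(N/m)$ instead.

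We answer this question in terms of a convex set $\Lambda\subset\mathbb C$ with corners at $\pm1$, which meets the imaginary axis at $\pm i/\sqrt8$.

- Holomorphy near $\Lambda$ is sufficient, with no assumption on degrees or weights (Theorem 3.3).
- Holomorphy on $0.999\Lambda$ is necessary (Theorem 3.4).
- For rational kernels used at all scales, the half-angle $\pi/6$ of the corner is the exact threshold. Beyond it, $N^{1+c}$ nonzeros are needed (Theorem 3.5).

The lower bounds make no assumption on how the features are computed. They cover all nonnegative features, all features with i.i.d. coordinates, and all features that stay accurate under Choromanski's anchor-point trimming.

The lens comes from the exponent $4/3$. A vector bounded in $\ell^p$ can be approximated by $s$ entries with error $s^{1/2-1/p}$. In a dot product the errors of the two sides multiply, so a correction of cost $s$ has second moment $s^{2-4/p}$. Such corrections can be sampled with finite cost and finite variance when $s\cdot s^{2-4/p}$ decays, that is, when $p<4/3$.

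## 2 Related work

The closest results are those of Choromanski (2023) and Reid et al. (2024a). Later work on GRFs couples the walks to reduce variance (Reid et al., 2023; 2024b), proves concentration under a summability condition on the series (Reid et al., 2025), or stitches short walks together (Choromanski et al., 2025). All of these expand the kernel in powers of the adjacency matrix. Random wavelet features (de Bassompierre et al., 2026) handle spectrally localized kernels, but are dense and biased.

Our algorithm uses several known ideas. Signed walkers that cancel come from quantum Monte Carlo (Booth et al., 2009). Richardson iteration with thresholding comes from adaptive wavelet methods (Cohen et al., 2002), and Weare & Webber (2023) analyze a randomly sparsified version under $\ell^1$ contractivity. We remove bias by randomized telescoping (Rhee & Glynn, 2015). The multiplication of two errors is the principle behind adjoint correction (Pierce & Giles, 2000).

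The angle $\arcsin|1-2/p|$, which equals $\pi/6$ at $p=4/3$, is classical for symmetric Markov semigroups (Liskevich & Perelmuter, 1995; Carbonaro & Dragičević, 2017). The two-point reduction in Lemma 4.1 belongs to that theory (Haase et al., 2016). Our lower bounds are modeled on the holomorphic extension of $L^p$ multipliers (Clerc & Stein, 1974). The new point is that this geometry governs the sparsity and variance of random features.

## 3 GRFs beyond power series

### 3.1 Tame kernels

#### 3.1.1 Preliminaries

A graph is a symmetric nonnegative matrix $\mathbf W$ with $\deg(i)=\sum_j\mathbf W(i,j)>0$. We write
$$\mathbf U(i,j)=\frac{\mathbf W(i,j)}{\sqrt{\deg(i)\deg(j)}},\qquad \mathbf P(i,j)=\frac{\mathbf W(i,j)}{\deg(i)},\qquad w=\mathbf 1+\mathbf U\mathbf 1 .$$
Unmarked norms are Euclidean or operator norms, and $\top$ is the transpose without conjugation. Since $\|\mathbf U\|\le1$, we have $N\le\|w\|_1\le2N$ and $\|w\|\le2\sqrt N$.

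A *scheme* for $\mathbf K$ is a random pair of real matrices satisfying Eq. 1, with any number of columns $c_a,d_a\in\mathbb R^N$. Its *size*, *error* and *anchor variance* are
$$\mathcal S=\mathbb E[\mathrm{nnz}\,\mathbf C+\mathrm{nnz}\,\mathbf D],\qquad \mathcal E=\mathbb E\|\mathbf C\mathbf D^\top-\mathbf K\|_F^2,\qquad \mathcal V=\mathbb E\sum_a\|c_a\|^2\|d_a\|^2 .$$
A continuous $f:[-1,1]\to\mathbb R$ is **tame** if there is a constant $B$ such that, on every graph, $f(\mathbf U)$ has a scheme with $\mathcal S,\mathcal E,\mathcal V\le BN$. For positive $f$ we have $\|\mathbf K\|_F^2=\Theta(N)$, so $\mathcal E/N$ is comparable to the squared relative Frobenius error. The next lemma explains the role of $\mathcal V$.

**Lemma 3.1.** *(a) Keep each term $c_ad_a^\top$ independently with probability $1/2$ and double the kept terms (anchor-point trimming). The error becomes $\mathcal E+\mathcal V$.*

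*(b) If $\mathbf C,\mathbf D$ are nonnegative, or consist of a fixed number of i.i.d. pairs $(c_a,d_a)$, then $\mathcal V\le\mathcal E+\|\mathbf K\|_F^2$.*

*Proof.* In (a), the terms are multiplied by independent variables of mean and variance one. For nonnegative features, $\|\mathbf C\mathbf D^\top\|_F^2=\sum_{a,a'}\langle c_a,c_{a'}\rangle\langle d_a,d_{a'}\rangle$ is at least its diagonal part. For $k$ i.i.d. pairs, $\mathcal E=\mathcal V-\|\mathbf K\|_F^2/k$. ∎

#### 3.1.2 The lens

For $1<p\le2$, let $\Lambda_p$ be the closed convex hull of the points
$$\frac{q^{1/p}e^{i\theta}+q^{1-1/p}e^{-i\theta}}{q+1},\qquad q\in[1,\infty),\ \theta\in\mathbb R.\tag{3}$$
It contains $[-1,1]$ and lies in the closed unit disc. The **lens** is $\Lambda=\Lambda_{4/3}$. It is the convex hull of the filled ellipses $E_q$ with semi-axes $(q^{3/4}\pm q^{1/4})/(q+1)$, whose union is compact. Note that $E_1=[-1,1]$.

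**Lemma 3.2.** *(a) Every $z\in\Lambda\setminus\{1\}$ satisfies $|\arg(1-z)|<\pi/6$.*

*(b) The convex hull of $E_1,E_2,\dots,E_{14}$ contains $\rho_0\Lambda$ for some $\rho_0>0.999$.*

*Proof.* Put $u=u_q=2\sqrt q/(q+1)\in(0,1]$. The squared semi-axes of $E_q$ are $(u\pm u^2)/2$. Hence its support function in direction $e^{i\psi}$ satisfies
$$h_u^2=(u+u^2\cos2\psi)/2 .$$
If $\cos2\psi\ge-1/2$, this is maximized only at $u=1$. In particular, both functionals $\mathrm{Re}(e^{\pm i\pi/3}z)$ attain their maximum over $\Lambda$ only at $z=1$, which gives (a).

Otherwise the maximizer is $u_*=1/(2|\cos2\psi|)\in[1/2,1]$, and $h_u^2/h_{u_*}^2=1-(1-u/u_*)^2$. We have $u_1=1$ and $u_{14}<1/2$. With $v=1/(q+1)$, we also have
$$(u_q/u_{q+1})^2=(1-v)(1+v)^2\le32/27<1.09^2 .$$
So some integer $q\le14$ has $|1-u_q/u_*|\le0.09/2.09<0.044$. Since $1-0.044^2>0.999^2$, comparing support functions gives (b). ∎

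### 3.2 Computing the features

Let $f$ be real on $[-1,1]$ and holomorphic near $\Lambda$. Choose $\delta\in(0,1/2]$ such that $f$ is holomorphic on and inside the contour $\Gamma=\{z:\mathrm{dist}(z,\Lambda)=2\delta\}$. Near $p=4/3$, the points (3) are continuous in $p$ uniformly in $q$ and $\theta$. We can therefore fix $p\in(1,4/3)$ with $\mathrm{dist}(\Gamma,\Lambda_p)\ge\delta$.

By Cauchy's formula there is a bounded function $\omega$ such that
$$f(\mathbf U)=\mathbb E_z[\omega(z)\mathbf R],\qquad\mathbf R=(z\mathbf I-\mathbf U)^{-1},\tag{4}$$
where $z$ is uniform on $\Gamma$.

For $z\in\Gamma$, let $z_0$ be the nearest point of $[-1,1]$ and put $\gamma=\frac\delta9\,\overline{(z-z_0)}/|z-z_0|$. For $\lambda\in[-1,1]$ we have $\mathrm{Re}\,\gamma(z-\lambda)\ge\delta^2/9$ and $|\gamma(z-\lambda)|\le\delta/3$. Thus
$$\|\mathbf I-\gamma(z\mathbf I-\mathbf U)\|^2\le1-\delta^2/9.\tag{5}$$
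Finally, set $\rho=(1-5\delta^2/81)^{1/2}$ and $\tau_t=\rho^t$.

#### 3.2.1 Signature vectors with cancellation

Algorithm 1 produces increasingly accurate sparse approximations of $\mathbf Re_x$. Its walkers carry complex loads, which are added up after every step and may cancel.

> **Algorithm 1: signature vectors $X^x_0,X^x_1,\dots$ for a node $x$ and a point $z\in\Gamma$.**
>
> Start with $X_0^x=0$. Given $X=X_t^x$ and $\tau=\tau_t$:
>
> 1. Call a directed edge $(y,v)$ *open* if $|X(y)|\sqrt{\deg(v)/\deg(y)}\ge\tau$.
> 2. Along each open edge, send an independent Poisson number of walkers with mean $|X(y)|\mathbf U(y,v)/\tau$. Each carries the load $\tau X(y)/|X(y)|$.
> 3. Let $Z(v)$ be the total load arriving at $v$.
> 4. Set $X_{t+1}^x=\mathrm{soft}_\tau\big(X+\gamma(e_x-zX+Z)\big)$, where $\mathrm{soft}_\tau(a)=a\max(0,1-\tau/|a|)$ acts entrywise.

#### 3.2.2 From signature vectors to unbiased features

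Write $\Delta_t^x=X_{t+1}^x-X_t^x$, and define the *residual vector*
$$\Theta_t^x=e_x-zX_t^x+\sum_{j<t}\frac{\tau_t}{\tau_j}\sum_{y\in\Pi_j}\Delta_j^y .\tag{6}$$
Here the $\Pi_j$ are independent Poisson multisets of nodes, in which $y$ has mean multiplicity $(\tau_j/\tau_t)\mathbf U(x,y)$. Every term comes from its own independent run of Algorithm 1.

> **Algorithm 2: one coordinate of the features.**
>
> 1. Independently draw $z\in\Gamma$ uniformly, a level $t\ge0$ with probability $\pi_t\propto\tau_t^{4/3}$, and a node $x$ with probability $w(x)/\|w\|_1$.
> 2. From independent runs, compute $u=\dfrac{\omega(z)\|w\|_1}{\pi_tw(x)}\Delta_t^x$ and $v=\Theta_t^x+\Theta_{t+1}^x$.
> 3. Swap $u$ and $v$ with probability $1/2$.
> 4. Return $(c,d)=(2\,\mathrm{Re}\,u,\ \mathrm{Re}\,v)$ or $(c,d)=(-2\,\mathrm{Im}\,u,\ \mathrm{Im}\,v)$, with probability $1/2$ each.

We charge unit time for arithmetic, dictionary operations and draws from fixed distributions, including that of $(z,\omega(z))$. A Poisson variable of mean $\lambda$ costs $O(1+\lambda)$ in expectation. The following holds (proof in Sec. 4.1).

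**Theorem 3.3.** *Let $f$ be real on $[-1,1]$ and holomorphic near $\Lambda$. On every graph with $N$ nodes and $e$ edges, after $O(N+e)$ preprocessing, Algorithm 2 runs in $O(1)$ expected time and satisfies*
$$\mathbb E[cd^\top]=f(\mathbf U),\qquad\mathbb E\|c\|^2\|d\|^2=O(N^2).$$
*Hence the average of $mN$ independent outputs is a scheme with $\mathcal S=O(mN)$ and $\mathcal E\le\mathcal V=O(N/m)$, computed in expected time $O(e+mN)$. All constants depend only on $f$. In particular, $f$ is tame.*

### 3.3 The limits of GRFs

The next result assumes no smoothness of $f$ beyond continuity (proof in Sec. 4.3).

**Theorem 3.4.** *If $f$ is tame, then it extends from $(-1,1)$ to a holomorphic function on a neighborhood of $0.999\Lambda$.*

For rational kernels with a scale parameter the remaining gap closes (proof in Appendix A).

**Theorem 3.5.** *Let $g$ be a real rational function without poles on $[0,\infty)$.*

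*(a) If $g$ has no pole with $|\arg\lambda|<\pi/6$, then $g(\sigma^2\tilde{\mathbf L})$ is tame for every $\sigma>0$.*

*(b) Otherwise, for every sufficiently large $\sigma$ there are $c>0$ and arbitrarily large graphs on which every scheme for $g(\sigma^2\tilde{\mathbf L})$ has $\mathcal S\mathcal V\ge N^{2+c}$.*

The poles of $1/(1+\lambda^n)$ closest to the positive axis have arguments $\pm\pi/n$. We obtain:

**Corollary 3.6.** *The kernel $\mathbf K_{n,\sigma}$ is tame for every $\sigma$ if and only if $n\le6$. For $n\ge7$ and large $\sigma$, schemes with $\mathcal V=O(N)$ need $\Omega(N^{1+c})$ nonzeros on some graphs.*

### 3.4 Final remarks

Our features use two different maps, like Choromanski's features for $d=1$, and the estimate need not be positive semidefinite. The lower bounds rely on exact unbiasedness, since every continuous $f$ is close to a polynomial and polynomials are tame. They do not cover schemes whose error is small only because large coordinates cancel one another. By Lemma 3.1(a), such schemes do not survive trimming.

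We allow loops, but the lower bounds do not need them. The bipartite double cover of a graph is loopless. The map $c\mapsto(c(\cdot,0)+c(\cdot,1))/\sqrt2$ turns a scheme for the cover into one for the graph without increasing $\mathcal S$ or $\mathcal V$.

## 4 Theoretical results

### 4.1 Holomorphy near the lens is sufficient

Fix $z\in\Gamma$. In this subsection $\lesssim$ hides constants that depend only on $f$. We first show that the resolvent is compressible.

**Lemma 4.1.** *The vector $b(x)=1+\sum_y|\mathbf R(x,y)|^pw(y)$ satisfies $\|b\|\lesssim\sqrt N$.*

*Proof.* Write $\|g\|_{p,\deg}^p=\sum_i\deg(i)|g_i|^p$. Take $g\in\mathbb C^N$ with $\|g\|_{p,\deg}=1$. Put $g_i^*=\bar g_i|g_i|^{p-2}$, with $g_i^*=0$ when $g_i=0$. Then
$$\sum_i\deg(i)(\mathbf Pg)_ig_i^*=\sum_{i,j}\mathbf W(i,j)\frac{|g_i|^p+|g_j|^p}2\cdot\frac{g_ig_j^*+g_jg_i^*}{|g_i|^p+|g_j|^p},$$
where pairs with $g_i=g_j=0$ are omitted. If $|g_i|\ge|g_j|>0$, the last fraction is the point (3) with $q=|g_i/g_j|^p$ and $\theta=\arg(g_i/g_j)$. The case $|g_j|\ge|g_i|>0$ is symmetric, and the fraction is zero if one entry vanishes.

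The weights sum to one, so the whole sum lies in $\Lambda_p$. Hölder's inequality now gives $\|(z\mathbf I-\mathbf P)g\|_{p,\deg}\ge\delta\|g\|_{p,\deg}$ for all $g$.

Apply this to $g=(z\mathbf I-\mathbf P)^{-1}e_x$, whose entries are $g_i=\mathbf R(i,x)\sqrt{\deg(x)/\deg(i)}$. We get
$$\sum_i|\mathbf R(i,x)|^p\deg(i)^{1-p/2}\le\delta^{-p}\deg(x)^{1-p/2}.$$
By the Schur test, the symmetric matrix $[|\mathbf R(i,j)|^p]$ has norm at most $\delta^{-p}$. The claim follows from $\|w\|\le2\sqrt N$. ∎

**Lemma 4.2.** *We have $\mathbb E\|X_t^x-\mathbf Re_x\|^2\lesssim\tau_t^{2-p}b(x)$. Moreover, $X_t^x$ can be computed in expected time $\lesssim\tau_t^{-p}b(x)$.*

*Proof.* Put $r=\mathbf Re_x$, $\epsilon_t^2=\mathbb E\|X_t^x-r\|^2$ and $B_t=\tau_t^{2-p}b(x)$. Consider one step, with $X=X_t^x$ and $\tau=\tau_t$, and define
$$\Psi(X)=\sum_y\min\big(\tau w(y)|X(y)|,\ |X(y)|^2\big).$$
From $\min(\alpha,\beta)\le\alpha^{2-p}\beta^{p-1}$ and $w\ge1$ we get $\Psi(r)\le B_t$. Since $|X|\le2\max(|r|,|X-r|)$ entrywise,
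$$\Psi(X)\le4B_t+4\|X-r\|^2.\tag{7}$$

*The noise.* Given $X$, write $Z=\mathbf UX-\eta+\xi$, where $\eta$ is the contribution of the closed edges and $\xi$ has mean zero.

On a closed edge, $|X(y)|\mathbf U(y,v)\le\tau\mathbf P(v,y)$. Summing over $y$ gives $\|\eta\|_\infty\le\tau$.

On an open edge, $\mathbf U(y,v)\le\mathbf P(y,v)|X(y)|/\tau$. So the open edges leaving $y$ have total $\mathbf U$-weight at most $\min(w(y),|X(y)|/\tau)$. The expected number of walkers is therefore at most $\Psi(X)/\tau^2$, and $\mathbb E[\|\xi\|^2\mid X]\le\Psi(X)$.

*The error.* Let
$$Y=r+(\mathbf I-\gamma(z\mathbf I-\mathbf U))(X-r)+\gamma\xi,$$
so that the next iterate is $X'=\mathrm{soft}_\tau(Y-\gamma\eta)$. By (5), (7) and $|\gamma|=\delta/9$,
$$\mathbb E\|Y-r\|^2\le(1-\delta^2/9)\epsilon_t^2+\tfrac{4\delta^2}{81}(B_t+\epsilon_t^2)\le\rho^2\epsilon_t^2+B_t .$$
Entrywise we have both $|X'|\le|Y|$ and $|X'-Y|\le2\tau$. Together these give
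$$|X'-r|\le|Y-r|+2\min(|r|,\tau).$$
Since $\sum_y\min(|r(y)|,\tau)^2\le B_t$, Minkowski's inequality yields $\epsilon_{t+1}\le\rho\epsilon_t+3\sqrt{B_t}$. Now $\epsilon_0\le1/\delta$, and $\sqrt{B_t}$ is geometric with ratio $\rho^{1-p/2}>\rho$. Hence $\epsilon_t^2\lesssim B_t$.

*The time.* In preprocessing we build alias tables for $w$ and for the rows of $\mathbf U$ and $\mathbf P$. At a node $y$, let $a=|X(y)|/\tau>0$.

- If $w(y)\le a$, draw $\mathrm{Poisson}(a(w(y)-1))$ neighbors proportionally to $\mathbf U(y,\cdot)$, and keep those on open edges.
- Otherwise draw $\mathrm{Poisson}(a^2)$ neighbors from $\mathbf P(y,\cdot)$. Keep a neighbor $v$ on an open edge with probability $a^{-1}\sqrt{\deg(y)/\deg(v)}\le1$.

Both methods produce the law required in step 2. So a step costs $O(1+\mathrm{nnz}\,X+\Psi(X)/\tau^2)$ in expectation. By (7), $\mathbb E\Psi(X)/\tau^2\lesssim\tau^{-p}b(x)$. Also, $\mathrm{nnz}\,X$ is at most one plus the number of earlier walkers. Summing the geometric series completes the proof. ∎

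It follows that $\mathbb E\|\Delta_t^x\|^2\lesssim\tau_t^{2-p}b(x)$, at expected cost $\lesssim\tau_t^{-p}b(x)$.

Let $\mathbf H_t$ be the matrix whose row $x$ is $(\mathbf Re_x-\mathbb EX_t^x)^\top$. Put $\mathbf M=z\mathbf I-\mathbf U$ and $b'=b+\mathbf Ub$, so that $\|b'\|\lesssim\sqrt N$.

**Lemma 4.3.** *The mean of $\Theta_t^x$ is row $x$ of $\mathbf M\mathbf H_t$. Moreover, $\mathbb E\|\Theta_t^x\|^2\lesssim\tau_t^{2-p}w(x)b'(x)$, and the expected cost of $\Theta_t^x$ is $\lesssim\tau_t^{-p}b'(x)$.*

*Proof.* The increments in (6) telescope, so
$$\mathbb E\Theta_t^x=e_x-z\,\mathbb EX_t^x+\sum_y\mathbf U(x,y)\,\mathbb EX_t^y .$$
This is the stated row, because $\mathbf R$ is symmetric and $\mathbf{MR}=\mathbf I$. Row $y$ of $\mathbf H_t$ has squared norm $\lesssim\tau_t^{2-p}b(y)$. By Cauchy–Schwarz,
$$\|\mathbb E\Theta_t^x\|^2\lesssim\tau_t^{2-p}\big(b(x)+w(x)(\mathbf Ub)(x)\big).$$

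The sum over $\Pi_j$ is compound Poisson. With its prefactor, it has variance $\lesssim\tau_t\tau_j^{1-p}(\mathbf Ub)(x)$ and expected cost $\lesssim1+\tau_t^{-1}\tau_j^{1-p}(\mathbf Ub)(x)$. Since $p>1$, we have $\sum_{j<t}\tau_j^{1-p}\lesssim\tau_t^{1-p}$. Adding the variance and cost of $zX_t^x$ gives both bounds. ∎

*Proof of Theorem 3.3.* Write $\mathrm{Sym}\,\mathbf A=(\mathbf A+\mathbf A^\top)/2$. The matrix $\mathbf H_t^\top\mathbf M\mathbf H_t$ equals $\mathbf R$ at $t=0$ and tends to zero. Since $\mathbf M$ is symmetric, telescoping gives
$$\mathbf R=\sum_{t\ge0}\mathrm{Sym}\big[(\mathbf H_t-\mathbf H_{t+1})^\top\mathbf M(\mathbf H_t+\mathbf H_{t+1})\big]=\sum_{t\ge0}\sum_x\mathrm{Sym}\big[\mathbb E\Delta_t^x\;\mathbb E(\Theta_t^x+\Theta_{t+1}^x)^\top\big].\tag{8}$$

Given $(z,t,x)$, the vectors $u,v$ of step 2 are independent. Therefore
$$\mathbb E\big[\|u\|^2\|v\|^2\mid z\big]\lesssim\sum_{t,x}\frac{\|w\|_1}{\pi_tw(x)}\tau_t^{4-2p}\,b(x)w(x)b'(x)\lesssim N\langle b,b'\rangle\sum_t\tau_t^{8/3-2p}\lesssim N^2 .$$
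The expected time is
$$\lesssim\frac{\langle w,b'\rangle}{\|w\|_1}\sum_t\tau_t^{4/3-p}\lesssim1 .$$
Both series converge because $p<4/3$.

In particular $uv^\top$ is integrable, and (4) and (8) give $\mathbb E\,\mathrm{Sym}[uv^\top]=f(\mathbf U)$. In expectation, steps 3 and 4 take the symmetric part and the real part. They multiply the second moment by at most four. Finally, the number of nonzeros is bounded by the running time. ∎

### 4.2 What sparse features force on a kernel

Both lower bounds rest on one inequality.

**Lemma 4.4.** *Let $\mathbf A$ be a symmetric $0/1$ matrix with at most $n\ge1$ ones per row. Suppose that $\mathbf A^{2\ell}(i,i)\le M^{2\ell}$ for all $i$, where $M\ge1$ and $\ell$ is a positive integer. Then every scheme for $\mathbf K$ satisfies*
$$\sum_{i,j}\mathbf A(i,j)|\mathbf K(i,j)|\le\sqrt{Mn^{1/\ell}\,\mathcal S\mathcal V}.$$

*Proof.* Let $c,d$ have $s$ nonzeros in total, and let $\mathbf A'$ be the principal submatrix on the union of their supports.

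If $s\ge n^2$, then $\|\mathbf A'\|\le n\le\sqrt s$. Otherwise we have both $\|\mathbf A'\|\le s$ and
$$\|\mathbf A'\|\le(\mathrm{tr}\,\mathbf A'^{2\ell})^{1/(2\ell)}\le s^{1/(2\ell)}M\le n^{1/\ell}M,$$
and we take the geometric mean. In either case,
$$|c|^\top\mathbf A|d|\le\sqrt{Mn^{1/\ell}s}\,\|c\|\|d\| .$$
Now use $|\mathbf K(i,j)|\le\mathbb E\sum_a|c_a(i)||d_a(j)|$, and apply Cauchy–Schwarz jointly over $a$ and the randomness. ∎

### 4.3 Holomorphy on almost all of the lens is necessary

We use standard facts about the $(q+1)$-regular tree for integers $q\ge2$ (Figà-Talamanca & Nebbia, 1991).

- Its normalized adjacency operator has spectrum $I_q=[-u_q,u_q]$. The spectral measure $\mu_q$ of a vertex has full support there.
- The indicator matrix of distance $k$ is a polynomial $p_k$ of degree $k$ in that operator.
- The $p_k$ are orthogonal in $L^2(\mu_q)$. The squared norm of $p_k$ is the size $n_k\ge q^k$ of a sphere of radius $k$.
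- On $I_q$ we have $|p_k|\le(k+1)q^{k/2}$.

Write $x=\sqrt q(\zeta+\zeta^{-1})/(q+1)$ with $|\zeta|\ge1$. The maximum principle applied to $\zeta^{-k}p_k(x)$ gives
$$|p_k(x)|\le(k+1)q^{k/2}|\zeta|^k.\tag{9}$$
The interior $E_q^\circ$ of $E_q$ corresponds to $|\zeta|<q^{1/4}$.

*Proof of Theorem 3.4.* Fix integers $q_1,\dots,q_r\ge2$, and weights $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_r>0$ with sum one. Take $(q_j+1)$-regular graphs whose girth tends to infinity (Erdős & Sachs, 1963). Form their weighted Cartesian product with a single edge, so that
$$\mathbf U=\lambda_0\mathbf J+\sum_j\lambda_j\mathbf U_j .$$
Each matrix acts on its own factor, and $\mathbf J$ swaps the two ends of the edge.

*Decay of the coefficients.* Fix a sign and put $F(x_1,\dots,x_r)=f(\pm\lambda_0+\sum_j\lambda_jx_j)$. Expand $F=\sum_k\kappa_k\prod_jp_{k_j}(x_j)$ in $L^2(\prod_j\mu_{q_j})$, using the polynomials of the $j$-th tree in the $j$-th variable.

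Consider the entries of $F(\mathbf U_1,\dots,\mathbf U_r)$ at pairs whose distances in the factors are $k=(k_1,\dots,k_r)$. They converge uniformly to $\kappa_k$ as the girth grows. Indeed, for polynomial $F$ they equal $\kappa_k$ once the girth is large, and the general case follows by uniform approximation. Each such entry is the sum or difference of two entries of $f(\mathbf U)$, one for each end of the extra edge.

Let $\mathbf A$ be the indicator of the distances $k$, with no condition on the edge factor. It has $2\prod_jn_{k_j}$ ones per row. Once the girth exceeds $2\ell\max_jk_j$, the diagonal of $\mathbf A^{2\ell}$ is the same as for trees. So Lemma 4.4 applies with $M=2\prod_j(k_j+1)q_j^{k_j/2}$. We use $\mathcal S\mathcal V\le B^2N^2$, and let first the girth and then $\ell$ tend to infinity. This gives
$$|\kappa_k|\le O(B)\prod_j\sqrt{k_j+1}\;q_j^{-3k_j/4}.$$
By (9), the expansion of $F$ converges locally uniformly on $\prod_jE_{q_j}^\circ$. Its sum $\tilde F$ is holomorphic and equals $F$ on $\prod_jI_{q_j}$.

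*Back to one variable.* The identities $\lambda_j\partial_{j'}\tilde F=\lambda_{j'}\partial_j\tilde F$ hold on the real box, and hence everywhere. The fibers of $x\mapsto\sum_j\lambda_jx_j$ in $\prod_jE_{q_j}^\circ$ are convex, so $\tilde F$ is constant on them. Thus $\tilde F$ defines a holomorphic function on
$$O=\pm\lambda_0+\sum_j\lambda_jE_{q_j}^\circ,$$
which equals $f$ on the interval $\pm\lambda_0+\sum_j\lambda_jI_{q_j}$.

*Gluing.* As the parameters vary, the interiors of these intervals cover $(-1,1)$. So $f$ is real-analytic there, and each extension equals $f$ on all of $O\cap\mathbb R$. The sets $O$ are open, convex and symmetric about the real axis. A nonempty intersection of two of them is therefore connected and contains a real interval. Hence the extensions agree on overlaps.

Finally, take $\rho'<1$ and a point of $\mathrm{conv}(E_1,\dots,E_{14})$. Write it as $\sum_q\nu_qx_q$ with $x_q\in E_q$ and convex weights $\nu_q$. Choose $\pm\lambda_0=\rho'\nu_1x_1$. Split the remaining weight $1-\lambda_0$ so that each $E_q$ with $q\ge2$ receives more than $\rho'\nu_q$. The resulting set $O$ contains $\rho'$ times the point. Lemma 3.2(b) completes the proof. ∎

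## 5 Conclusion

Convergence of the Taylor series is not the limit of unbiased graph random features. Cancelling walkers, used on both sides of the dot product, reach every kernel holomorphic near the lens $\Lambda$, in linear time. Among schemes that tolerate trimming, the lens cannot be shrunk by more than $0.1\%$, and its corner angle is exact. We do not know whether the factor $0.999$ can be removed. It appears because trees have integer degrees.

## A Appendix: proof of Theorem 3.5

Put $f(x)=g(\sigma^2(1-x))$. In case (a), Lemma 3.2(a) shows that $f$ has no pole on $\Lambda$, so Theorem 3.3 applies.

For (b), fix a pole $\lambda_*$ of $g$. By conjugation we may assume $0<\arg\lambda_*<\pi/6$. Our graphs are fine discretizations of hyperbolic surfaces.

### A.1 Facts about hyperbolic surfaces

The spherical functions of the hyperbolic plane are
$$\varphi_s(r)=\frac1{2\pi}\int_0^{2\pi}(\cosh r+\sinh r\cos\theta)^{-s}\,d\theta .$$
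We use the following standard facts (Helgason, 1984).

1. For each $y$, the function $\varphi_s(\mathrm{dist}(\cdot,y))$ is a smooth eigenfunction of the positive Laplacian with eigenvalue $s(1-s)$. For any eigenfunction with this eigenvalue, the mean over a circle of radius $r$ is $\varphi_s(r)$ times the value at the center.
2. As $r\to0$, we have $\varphi_s(r)=1-s(1-s)r^2/4+O(r^4)$, locally uniformly in $s$.
3. For $0<\mathrm{Re}\,s<1/2$, we have $|\varphi_s(r)|=O(e^{-r\,\mathrm{Re}\,s})$. By elliptic regularity, the derivatives of each order of $\varphi_s(\mathrm{dist}(\cdot,y))$ are then bounded. Also, $\varphi_{1/2}(r)=O((1+r)e^{-r/2})$.

Buser & Sarnak (1994) construct closed hyperbolic surfaces of arbitrarily large genus whose shortest noncontractible loop has length at least $\frac43\log(\text{genus})-O(1)$. So there are surfaces of arbitrarily large area $\mathcal A$ on which every loop shorter than $\log\mathcal A$ is contractible.

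### A.2 Placing the pole

Let $s_0=a+i\sqrt3/4$. As $a$ runs from $1/4$ to $1/2$, the argument of $s_0(1-s_0)$ moves continuously from $\pi/6$ to $0$. Choose $a\in(1/4,1/2)$ so that this argument equals $\arg\lambda_*$.

For $\varepsilon\le1$, let $k_\varepsilon$ be the smooth radial probability density obtained by rescaling a fixed bump function to radius $\varepsilon$. By Fact 1, convolution with $k_\varepsilon$ multiplies $\varphi_s(\mathrm{dist}(\cdot,y))$ by $z_\varepsilon(s)=\int k_\varepsilon\varphi_s$.

Put $c_\varepsilon=\frac14\int k_\varepsilon r^2$. This is positive, continuous in $\varepsilon$, and tends to zero with $\varepsilon$. By Fact 2, $(1-z_\varepsilon(s))/c_\varepsilon\to s(1-s)$ locally uniformly. Hurwitz's theorem gives, for every small $\varepsilon$, a point $s$ with
$$1/4<\mathrm{Re}\,s<1/2,\qquad1-z_\varepsilon(s)=c_\varepsilon s_0(1-s_0).$$

For every large $\sigma$ we can choose such an $\varepsilon$ with $\sigma^2c_\varepsilon s_0(1-s_0)=\lambda_*$. Then $z=z_\varepsilon(s)$ is a pole of $f$. Write $f=\alpha/\beta$ with coprime polynomials of degree at most $\nu$, so that $\beta(z)=0\ne\alpha(z)$. Set
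$$\eta=\mathrm{Re}\,s-\tfrac14>0,\qquad\ell=\lceil2/\eta\rceil,\qquad J=\lceil16/\eta\rceil .$$
From now on, implied constants may depend on these quantities but not on the surface.

### A.3 The graph

Take a surface as above with $\mathcal A$ large. Put $T=(\log\mathcal A)/(4\ell)$ and $h=e^{-\eta T/16}$, so that $h^J\le e^{-T}$.

Choose a maximal $1$-separated set of points. Take a smooth partition of unity subordinate to the balls of radius $2$ about them, with uniformly bounded derivatives in normal coordinates. In each chart, place a node at every point of $h\mathbb Z^2$ where the partition function is positive. Give the node $x_i$ a mass $m_i$ equal to $h^2$ times the partition function times the area density.

By Poisson summation in each chart, every smooth $u$ supported in a unit ball satisfies
$$\sum_im_iu(x_i)=\int u+O(h^J\|u\|_{C^J}).\tag{10}$$
In the same way, $\sum_im_i=\mathcal A(1+O(h^J))$. Each unit ball contains $O(h^{-2})$ nodes, so $\mathcal A\lesssim N\lesssim\mathcal Ah^{-2}$.

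Define
$$\mathbf W(i,j)=m_im_j\,k_\varepsilon(\mathrm{dist}(x_i,x_j)).$$
By (10), $\deg(i)=m_i(1+O(h^J))\le1$.

### A.4 The test matrix

Write $r_{ij}=\mathrm{dist}(x_i,x_j)$, and define
$$u_j(i)=\varphi_s(r_{ij})\,\mathbb 1[r_{ij}\le T],\qquad\mathbf X(i,j)=\sqrt{\deg(i)\deg(j)}\;u_j(i).$$
For every polynomial $Q$,
$$(Q(\mathbf U)\mathbf X)(i,j)=\sqrt{\deg(i)\deg(j)}\,(Q(\mathbf P)u_j)(i).$$

Balls of radius $T+\nu$ are embedded discs. Facts 1 and 3, together with (10), give $(\mathbf Pu_j)(i)=zu_j(i)+O(h^J)$ whenever $r_{ij}\le T-1$. The matrix $\mathbf P$ is stochastic and its steps have length at most one. By induction, for $0\le t\le\nu$,
$$(\mathbf P^tu_j)(i)=z^tu_j(i)+O(h^J)\quad\text{whenever }r_{ij}\le T-t.\tag{11}$$

Since $\alpha(z)\ne0$ and $u_j(j)=1$, the diagonal case of (11) gives $|\mathrm{tr}(\alpha(\mathbf U)\mathbf X)|\gtrsim\mathcal A$.

Next consider the entries of $\beta(\mathbf U)\mathbf X$.

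- For $r_{ij}\le T-\nu$ they are $O(h^J)$, by (11) and $\beta(z)=0$.
- For $T-\nu<r_{ij}\le T+\nu$ they are $O(e^{-T\,\mathrm{Re}\,s})$, by Fact 3.
- For $r_{ij}>T+\nu$ they vanish.

Let $\mathbf A(i,j)=\mathbb 1[r_{ij}\le T+\nu]$. Since $\alpha(\mathbf U)=\mathbf K\beta(\mathbf U)$, we conclude that
$$\mathcal A\lesssim|\mathrm{tr}(\mathbf K\beta(\mathbf U)\mathbf X)|\lesssim e^{-(1/4+\eta)T}\sum_{i,j}\mathbf A(i,j)|\mathbf K(i,j)|.\tag{12}$$

### A.5 Applying Lemma 4.4

The matrix $\mathbf A$ has $n\lesssim h^{-2}e^T$ ones per row. Loops of length at most $2\ell(T+\nu)<\log\mathcal A$ are contractible. So the diagonal of $\mathbf A^{2\ell}$ is unchanged when the nodes are lifted to the hyperbolic plane, and we may take $M$ to be the norm of the lifted matrix.

In the half-plane model, $v(x)=(\mathrm{Im}\,x)^{1/2}$ is a positive eigenfunction with $s=1/2$. It varies by a bounded factor on unit balls. By Facts 1 and 3, the sum over lifted nodes satisfies
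$$\sum_{j:\,r_{ij}\le T+\nu}v(x_j)\lesssim h^{-2}v(x_i)\int_0^{T+\nu+1}\varphi_{1/2}(r)\sinh r\,dr\lesssim h^{-2}Te^{T/2}\,v(x_i).$$
The Schur test gives $M\lesssim h^{-2}Te^{T/2}$.

Combining (12) with Lemma 4.4, and using $\mathcal A\gtrsim Nh^2$, we obtain
$$\mathcal S\mathcal V\gtrsim\frac{\mathcal A^2e^{T/2+2\eta T}}{Mn^{1/\ell}}\gtrsim\frac{N^2h^8e^{2\eta T-T/\ell}}{T}\ge\frac{N^2e^{\eta T}}{T}.$$
For large $\mathcal A$ we have $\log N\le(4\ell+1)T$. Hence $\mathcal S\mathcal V\ge N^{2+c}$ with $c=\eta/(8\ell+2)$, on all sufficiently large graphs of the family. ∎
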